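# Superlinear Convergence of a Reduced BFGS Method with Arbitrarily Rare Updates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Reduced BFGS methods with one constraint linearization per iteration commonly skip the matrix update when the step is not tangent enough. We ask how many further updates can be skipped without losing q-superlinear convergence. We study Gilbert's method with piecewise line-search, assuming that the generated points converge to a regular solution satisfying second order sufficient conditions and that updates use sufficiently tangent steps. Let $\omega_1$ be the sufficient decrease constant, and let each backtracking trial be at least $\beta$ times the previous one. If $2\beta(1-\omega_1)>1$, any infinite set of updates is enough, however sparse: the unit step-size is eventually accepted and the end points of the tangent steps converge q-superlinearly. This condition is sharp. Whenever it fails, some run on a quadratic in two variables has infinitely many updates and converges only linearly. With ordinary step halving and an update at every fourth iteration, q-superlinear convergence fails for suitable initial data.

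**Key words:** backtracking, BFGS formula, equality constrained optimization, reduced quasi-Newton, superlinear convergence, update criterion.

**AMS Subject Classification:** primary: 65K05; secondary: 90C30, 90C53.

## 1 Introduction

Let $\Omega$ be open in $\mathbb R^n$, and let $f:\Omega\to\mathbb R$ and $c:\Omega\to\mathbb R^m$ be smooth, with $0\le m<n$. Our subject is the problem

$$\min f(x),\qquad c(x)=0,\quad x\in\Omega .$$

We take the Jacobian $A(y)=c'(y)$ to be surjective. Let $A^-(y)$ be a right inverse of it, let the columns of $Z^-(y)$ be a basis of its null space, and let $g(y)=Z^-(y)^\top\nabla f(y)$ be the reduced gradient. The local method of Coleman and Conn [7] reads

$$u_k=-B_k^{-1}g(y_k),\qquad x_{k+1}=y_k+Z^-(y_k)u_k,\tag{1.1}$$

followed by $y_{k+1}=x_{k+1}-A^-(y_k)c(x_{k+1})$. The matrix $B_k$ stands for the reduced Hessian $B_*$ of the Lagrangian at a solution $x_*$.

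The difference $g(y_{k+1})-g(y_k)$ carries reliable information on $B_*$ when the step is almost tangent, that is, when

$$\chi_k=\frac{\|c(y_k)\|+\|c(x_{k+1})\|}{\|u_k\|}$$

is small. An *update criterion* therefore selects the set $\mathcal K$ of iterations at which the BFGS formula is applied (Nocedal and Overton [15], Gilbert [10]). In [12], Gilbert compares $\chi_k$ with the length of the step taken at the last update but one. For convergent runs of the globalized method, he proves that the unit step-size is eventually accepted and that $\{x_k\}$ converges q-superlinearly.

That criterion is presented as a compromise. It has to be strict enough to protect the matrix, but a much stricter one is expected to spoil superlinear convergence at the iterations without update, about which the BFGS theory is silent. We ask whether this second requirement is real. *How sparse may $\mathcal K$ be?*

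The answer depends on two constants of the line-search: the sufficient decrease constant $\omega_1$, and the smallest factor $\beta$ by which a failed trial step-size may be multiplied. If

$$2\beta(1-\omega_1)>1,\tag{1.2}$$

the conclusions of [12] hold for every convergent run with infinitely many sufficiently tangent updates (Theorem 3.2). If (1.2) fails, so does this statement (Theorem 4.1).

To our knowledge, this is new even without constraints. Take a smooth strongly convex function and $\omega_1=10^{-3}$. With backtracking factor $0.51$, BFGS converges q-superlinearly from any start, even if it is updated only at the iterations $2^{2^j}$ (Corollary 3.4). With factor $0.5$, updating at every fourth iteration may not be enough.

For arbitrary $\beta$, we show that (1.2) can be replaced by the requirement that the matrix be updated whenever the unit step-size fails. It follows that the criterion of [12] may refer to the last update instead of the last but one, or be replaced by a criterion with no memory (Corollary 3.3).

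The mechanism is visible on a quadratic. The matrix $E=I-B^{-1}B_*$ is self-adjoint for the inner product defined by $B_*$. Call $|Ev|/|v|$ the *defect* of an error vector $v$. The BFGS theory makes the defect tend to zero at the updates. Between updates, a unit step cannot lower it, because $|Ev|^2\le|v|\,|E^2v|$. This is the classical monotonicity of the power method; see Akaike [1] for a relative in steepest descent. Under (1.2), a shortened step overshoots the minimizer on its line, and we show that the defect is then bounded away from zero. A small defect at an update therefore forces unit steps and small defects at all iterations since the previous update. Without (1.2), a shortened step can remove exactly the component on which $B$ is wrong, so that the next update learns almost nothing.

Let us review related work. Apart from [10, 12, 15], update criteria were studied by Xie and Byrd [18], who prove global and r-linear convergence. Byrd and Nocedal [6] obtain superlinear convergence with a second linearization, and Biegler, Nocedal, and Schmid [4] by approximating the cross term of the Hessian. Without constraints, Kolda, O'Leary, and Nazareth [14] prove termination on quadratics in $n+p$ steps when $p$ updates are skipped and line-searches are exact. Gao and Goldfarb [9] freeze the matrix for a bounded number of steps and then update it with Hessian-vector products; their superlinear estimate covers the steps that enter the update. The explicit rates in [13, 16, 17] concern BFGS updated at every iteration. Lazy Newton methods, as in [2], reuse a true Hessian, whereas $B_k$ need not tend to $B_*$.

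Section 2 states the algorithm. Section 3 proves the positive results: r-linear convergence first, then admissibility of the unit step-size at the updates, and finally q-superlinear convergence. Section 4 contains the counterexamples.

## 2 The algorithm

### 2.1 Notation

The matrix $Z(y)$ is defined by $A^-A+Z^-Z=I$, so that $ZZ^-=I$ and $ZA^-=0$. We put $\lambda(y)=-A^-(y)^\top\nabla f(y)$, and a subscript $*$ means evaluation at $x_*$. Let $L_*$ be the Hessian of $f+\lambda_*^\top c$ at $x_*$. Differentiating $g=Z^{-\top}(\nabla f+A^\top\lambda_*)$ at the solution gives

$$g'(x_*)=Z_*^{-\top}L_*,\qquad g'(x_*)Z_*^-=Z_*^{-\top}L_*Z_*^-=B_*.\tag{2.1}$$

When $m=0$, we take $Z^-=I$. Norms are Euclidean, except on $\mathbb R^m$, where $\|\cdot\|$ is arbitrary and has dual norm $\|\cdot\|_D$. The letter $C$ denotes positive constants, which may depend on the run but not on $k$. We write $a\sim b$ for $C^{-1}b\le a\le Cb$. We set $\chi_k=\infty$ if $u_k=0$.

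### 2.2 Description of an iteration

The algorithm is that of [12], with the decision to update left open. Fix $\omega_1\in(0,1/2)$ and $\omega_2,\beta\in(0,1)$, and put

$$\bar\omega=2(1-\omega_1)\in(1,2).$$

The merit function is $\Theta=f+\sigma\|c\|$. In [12] the parameter $\sigma$ is adapted, but in a convergent run it settles at a value larger than $\|\lambda_*\|_D$ [12, Lemma 3.3]. As our results are asymptotic, we keep it fixed.

Given $y_k$ and a symmetric positive definite $B_k$, compute $u_k$ and $x_{k+1}$ by (1.1). The first stage of the search follows the arc

$$p_k(\alpha)=y_k+\alpha Z^-(y_k)u_k-\alpha A^-(y_k)\big[(1-\alpha)c(y_k)+\alpha c(x_{k+1})\big].\tag{2.2}$$

A trial $\alpha$ *succeeds* if $p_k(\alpha)\in\Omega$ and

$$\Theta(p_k(\alpha))\le\Theta(y_k)-\omega_1\alpha\Delta_k,\qquad \Delta_k=u_k^\top B_ku_k+\sigma\|c(y_k)\|-\lambda(y_k)^\top c(y_k).\tag{2.3}$$

**Assumptions 2.1.** The first trial is $1$. A failed trial $\alpha$ is followed by one in $[\beta\alpha,\alpha)$. The step-size $\alpha_k$ is the first successful trial.

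Armijo's rule [3], with trials $1,\beta,\beta^2,\dots$, is an example. We call iteration $k$ a *rejection* if $\alpha_k<1$. Put $y_k^0=y_k$, $y_k^1=p_k(\alpha_k)$, and $e_k^1=y_k^1-y_k$.

It is now decided, by any means, whether $k\in\mathcal K$; this is allowed only if $u_k\neq0$. If $k\notin\mathcal K$, we set $i_k=1$, $y_{k+1}=y_k^1$, and $B_{k+1}=B_k$.

If $k\in\mathcal K$, the piecewise line-search of [11] produces points $y_k^1,\dots,y_k^{i_k}=y_{k+1}$. We need only three of its properties. First,

$$y_k^{i+1}=y_k^i+a_k^i\big[\tau_k^iZ^-(y_k^i)u_k-A^-(y_k^i)c(y_k^i)\big],\qquad 1\le i<i_k,\tag{2.4}$$

where $a_k^i\in(0,1]$ and the $\tau_k^i$ lie in a fixed compact subset of $(0,\infty)$. Secondly,

$$\Theta(y_k^i)\le\Theta(y_k)-\omega_1\alpha_k\Delta_k,\qquad 1\le i\le i_k.\tag{2.5}$$

Thirdly, the search stops as soon as

$$g(y_k^i)^\top u_k\ge\omega_2\,g(y_k)^\top u_k.\tag{2.6}$$

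With $a_k^0=\alpha_k$ and $\tau_k^0=1$, we then set

$$\gamma_k=g(y_{k+1})-g(y_k),\qquad\delta_k=\sum_{i=0}^{i_k-1}a_k^i\tau_k^i\,u_k,\qquad B_{k+1}=B_k-\frac{B_k\delta_k\delta_k^\top B_k}{\delta_k^\top B_k\delta_k}+\frac{\gamma_k\gamma_k^\top}{\gamma_k^\top\delta_k}.$$

Condition (2.6) ensures $\gamma_k^\top\delta_k>0$. We also permit an earlier stop, provided $\gamma_k^\top\delta_k>0$.

### 2.3 Safe updates

Let $k\ominus0=k$. For $j\ge1$, let $k\ominus j$ be the $j$th most recent element of $\mathcal K$ before $k$, or $1$ if there is none. We call the updates *safe* if there are $\mu,\theta>0$, an integer $N\ge0$, and numbers $\eta_k$ with $\sum_{k\in\mathcal K}\eta_k^2<\infty$, such that

$$\chi_k\le\eta_k+\mu\sum_{j=0}^N\|e^1_{k\ominus j}\|^\theta\qquad\text{for large }k\in\mathcal K.\tag{2.7}$$

This condition forbids some updates and requires none. It is automatic when $m=0$. It holds for the criterion $\chi_k\le\mu\|e^1_{k\ominus2}\|$ of [12], for thresholds $\mu/k^{1+\nu}$ of the kind used in [15], and for all stricter criteria.

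## 3 Superlinear convergence with rare updates

### 3.1 Hypotheses and results

**Assumptions 3.1.**

(i) Near $x_*\in\Omega$, the functions $f$ and $c$ are $C^2$, the maps $A^-$ and $Z^-$ are Lipschitz, and $g$ has a Lipschitz derivative.

(ii) $c(x_*)=0$, $g(x_*)=0$, $B_*$ is positive definite, and $\sigma>\|\lambda_*\|_D$.

(iii) The run is well defined and infinite, it obeys Assumptions 2.1, and no $y_k$ has both $g(y_k)=0$ and $c(y_k)=0$. Moreover $D_k=\max_{0\le i\le i_k}\|y_k^i-x_*\|\to0$.

These are the hypotheses of [12], with continuity of the second derivatives made explicit. The matrix $B_1$ is any symmetric positive definite matrix. The step-size is called *ideal* when $\alpha_k=1$ and $i_k=1$.

**Theorem 3.2.** *Suppose that Assumptions 3.1 hold, that the updates are safe, and that one of the following is true:*

(a) $2\beta(1-\omega_1)>1$;

(b) *all but finitely many rejections belong to $\mathcal K$.*

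*If $\mathcal K$ is infinite, then:*

(i) *$\{B_k\}$ and $\{B_k^{-1}\}$ are bounded;*

(ii) *the step-size is ideal for all large $k$;*

(iii) $y_{k+2}-x_*=o(\|y_k-x_*\|)$;

(iv) $x_{k+1}-x_*=o(\|x_k-x_*\|)$.

*If, in addition, the gaps of $\mathcal K$ are bounded, then $\|x_k-x_*\|\le(C/k)^{k/2}$. If $\mathcal K$ is finite, then (i)–(iv) hold unless $\chi_k=O(\|e_k^1\|)$ as $k\to\infty$.*

An exception for finite $\mathcal K$ is unavoidable, since a permanently frozen matrix generally gives linear convergence.

**Corollary 3.3.** *Suppose that Assumptions 3.1 hold, with any $\beta\in(0,1)$. Let $\mu>0$, $N\ge1$, and $0<\theta<1$. Then (i)–(iv) hold for each of the choices*

$$\mathcal K=\{k:\chi_k\le\mu\|e^1_{k\ominus N}\|\}\qquad\text{and}\qquad\mathcal K=\{k:\chi_k\le\mu\|e_k^1\|^\theta\}.$$

The first choice with $N=2$ is the case treated in [12].

**Corollary 3.4.** *Let $m=0$ and $\Omega=\mathbb R^n$. Suppose that $\nabla^2f$ is Lipschitz, with eigenvalues in a fixed compact subset of $(0,\infty)$. Run BFGS from any $(y_1,B_1)$ with Armijo's rule and no second stage, updating on an arbitrary infinite set $\mathcal K$. If (1.2) holds, then $\{y_k\}$ reaches the minimizer or converges to it q-superlinearly.*

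In the lemmas below, Assumptions 3.1 hold, the updates are safe, and estimates are meant for large $k$. We write

$$\varepsilon_k=\|y_k-x_*\|,\qquad V_k=\Theta(y_k)-\Theta(x_*),\qquad q_k=\frac{u_k^\top B_ku_k}{u_k^\top B_*u_k}.$$

On an unconstrained quadratic, $q_k$ is the exact step-size. Since $\lambda(y_k)\to\lambda_*$,

$$\Delta_k\ge u_k^\top B_ku_k+C^{-1}\|c(y_k)\|,\tag{3.1}$$

so $\{V_k\}$ is eventually nonincreasing.

### 3.2 The r-linear convergence

This section follows the plan of [12] and uses the potential function of Byrd and Nocedal [5]. We give the proofs because (2.7) is weaker than the criterion in [12] and because we need the exact constant in Lemma 3.6. The first lemma is essentially [6, Lemma 4.2].

**Lemma 3.5.** *For $y$ near $x_*$,*

$$\|y-x_*\|\sim\|g(y)\|+\|c(y)\|,\qquad\Theta(y)-\Theta(x_*)\sim\|y-x_*\|^2+\|c(y)\|.$$

**Proof.** By (2.1), the derivative of $(g,c)$ at $x_*$ is nonsingular. This gives the first relation. Next, $w=y-x_*$ satisfies $w=Z_*^-Z_*w+A_*^-c(y)+O(\|w\|^2)$. Expanding the Lagrangian,

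$$\Theta(y)-\Theta(x_*)=\tfrac12(Z_*w)^\top B_*Z_*w+\big(\sigma\|c(y)\|-\lambda_*^\top c(y)\big)+o(\|w\|^2+\|c(y)\|).$$

The first two terms together are comparable to $\|Z_*w\|^2+\|c(y)\|$, hence to $\|w\|^2+\|c(y)\|$. □

The first two estimates of the next lemma are those of [12, Proposition 3.18].

**Lemma 3.6.** *Along any infinite set of rejections on which $u_k\to0$, we have $u_k\ne0$ eventually, and*

$$c(y_k)=O(\|u_k\|^2),\quad c(x_{k+1})=O(\|u_k\|^2),\quad\bar\omega q_k\le1+o(1),\quad\alpha_k\ge(\beta\bar\omega-o(1))\,q_k.$$

**Proof.** Let $\alpha\le\min(1,\alpha_k/\beta)$ be the last failed trial. Since $p_k(\alpha)\to x_*\in\Omega$, it is (2.3) that fails. Put $t=Z^-(y_k)u_k$ and $S=\|u_k\|^2+\|c(y_k)\|$. We have

$$c(x_{k+1})-c(y_k)=\tfrac12c''(x_*)[t,t]+o(\|t\|^2).$$

Inserting this in (2.2) and expanding about $y_k$ gives

$$c(p_k(\alpha))=(1-\alpha)c(y_k)+\alpha^2o(S),$$

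$$f(p_k(\alpha))=f(y_k)+\alpha\big(g(y_k)^\top u_k+\lambda(y_k)^\top c(y_k)\big)+\tfrac12\alpha^2t^\top L_*t+\alpha^2o(S).$$

Hence $\Theta(p_k(\alpha))=\Theta(y_k)-\alpha\Delta_k+\frac12\alpha^2u_k^\top B_*u_k+\alpha^2o(S)$. The failure of (2.3), together with (3.1), yields

$$\bar\omega\,u_k^\top B_ku_k+C^{-1}\|c(y_k)\|\le\alpha\,(1+o(1))\,u_k^\top B_*u_k.$$

As $y_k$ is not stationary, $u_k\ne0$. The four estimates follow. □

Call a set of indices *regular* if $\|B_ku_k\|\le C\|u_k\|$ and $u_k^\top B_ku_k\ge C^{-1}\|u_k\|^2$ on it.

**Lemma 3.7.** *On a regular set, $\alpha_k\ge C^{-1}$ and $V_{k+1}\le\zeta V_k$ for some $\zeta<1$.*

**Proof.** On such a set, $\|u_k\|\sim\|g(y_k)\|\to0$, and Lemma 3.6 bounds $\alpha_k$ from below. By (3.1) and Lemma 3.5, $\Delta_k\ge C^{-1}V_k$. Now use (2.3) or (2.5). □

**Lemma 3.8.** *If $\mathcal K$ is infinite, then $\chi_k\to0$ on $\mathcal K$ and*

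$$\|\gamma_k-B_*\delta_k\|\le C(\chi_k+D_k)\|\delta_k\|,\qquad k\in\mathcal K.$$

**Proof.** The first claim follows from (2.7) and $\|e_k^1\|\le2D_k$. Drop the index $k$. Put $w^0=(1-a^0)c(y^0)+a^0c(x_{k+1})$, and $w^i=c(y^i)$ for $i\ge1$. By (2.2) and (2.4),

$$y^{i+1}-y^i=a^i\big[\tau^iZ^-(y^i)u-A^-(y^i)w^i\big],\qquad 0\le i<i_k.$$

This displacement also has norm at most $2D$. Therefore

$$w^{i+1}=c(y^i)-a^iw^i+O\big(Da^i(\|u\|+\|w^i\|)\big).$$

In particular, $w^0$ and $w^1$ are $O((\chi+D)\|u\|)$. For $i\ge1$ and $D$ small,

$$\|w^{i+1}\|\le(1-a^i/2)\|w^i\|+(a^i/2)\,CD\|u\|\le\max(\|w^i\|,CD\|u\|).$$

Thus $w^i=O((\chi+D)\|u\|)$, uniformly in $i$. Summing the displacements and using the bounds on $\tau^i$, we get

$$y_{k+1}-y_k=Z_*^-\delta+O((\chi+D)\|\delta\|).$$

Finally, $\gamma=g'(x_*)(y_{k+1}-y_k)+O(D\|y_{k+1}-y_k\|)$, and (2.1) concludes the proof. □

**Lemma 3.9.** *The sequences $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, and $\varepsilon_k\le C\zeta^k$ for some $\zeta<1$. Moreover $\|u_k\|\le C\|e_k^1\|$, and*

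$$\sum_{k\in\mathcal K}\pi_k^2<\infty,\qquad\text{where }\ \pi_k=\frac{\|(B_k-B_*)u_k\|}{\|u_k\|}.$$

**Proof.** Suppose first that $\mathcal K$ is infinite. Let $M_k=B_*^{-1/2}B_kB_*^{-1/2}$ and $\psi(M)=\operatorname{tr}M-\ln\det M\ge0$. For $k\in\mathcal K$, put

$$s=\frac{B_*^{1/2}\delta_k}{\|B_*^{1/2}\delta_k\|},\qquad z=\frac{B_*^{-1/2}\gamma_k}{\|B_*^{1/2}\delta_k\|},\qquad b_k=\frac{\|M_ks\|^2}{q_k}.$$

Then $q_k=s^\top M_ks\le b_k$. The BFGS formula gives $\operatorname{tr}M_{k+1}=\operatorname{tr}M_k-b_k+\|z\|^2/z^\top s$ and $\det M_{k+1}=(z^\top s/q_k)\det M_k$. Hence

$$\psi(M_{k+1})=\psi(M_k)-\Phi_k+\Big[\frac{\|z\|^2}{z^\top s}-1-\ln z^\top s\Big],\tag{3.2}$$

with $\Phi_k=(b_k-q_k)+(q_k-1-\ln q_k)\ge0$.

On a set where $\Phi_k$ is bounded, so are $q_k$, $1/q_k$, and $b_k$. Such a set is regular, and on it

$$C^{-1}\pi_k^2\le\|(M_k-I)s\|^2=q_k(b_k-q_k)+(q_k-1)^2\le C\Phi_k.\tag{3.3}$$

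Write $z=(1+a)s+w$ with $w\perp s$. The bracket in (3.2) equals $a-\ln(1+a)+\|w\|^2/(1+a)$. By Lemma 3.8 it is $O((\chi_k+D_k)^2)$, and so tends to zero.

The sum of the $\Phi_k$ over the first $j$ updates is therefore $o(j)$. For large $j$, at least half of these updates have $\Phi_k\le1$. By Lemma 3.7, the value of $V_k$ at the $j$th update decays geometrically in $j$. So does that of $D_k$, since $D_k^2\le CV_k$ by (2.5) and Lemma 3.5.

Now (2.7) gives $\sum_{\mathcal K}(\chi_k+D_k)^2<\infty$. By (3.2), $\psi(M_k)$ is bounded and $\sum_{\mathcal K}\Phi_k<\infty$. This proves the bounds on the matrices and, by (3.3), the summability of $\pi_k^2$. Both facts are trivial when $\mathcal K$ is finite.

In either case the set of all indices is regular. Lemmas 3.5 and 3.7 give the bound on $\varepsilon_k$. The bound on $u_k$ follows from $Z(y_k)e_k^1=\alpha_ku_k$ and $\alpha_k\ge C^{-1}$. □

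This proves point (i) of Theorem 3.2. It also gives the Dennis–Moré condition [8], but only along $\mathcal K$.

### 3.3 The ideal step-size at the updates

**Lemma 3.10.** *If $\mathcal K$ is infinite, the step-size is ideal for large $k\in\mathcal K$, and $V_{k+1}=o(\|e_k^1\|^2)$ on $\mathcal K$.*

**Proof.** On $\mathcal K$ we have $\pi_k\to0$, hence $q_k\to1$. Since $\bar\omega>1$, Lemma 3.6 shows that $\alpha_k=1$ eventually. Then

$$y_k^1=x_{k+1}-A^-(y_k)c(x_{k+1})=y_k+Z_*^-u_k+o(\|u_k\|),$$

so that $g(y_k^1)=(B_*-B_k)u_k+o(\|u_k\|)=o(\|u_k\|)$. As $g(y_k)^\top u_k\le-C^{-1}\|u_k\|^2$, condition (2.6) holds with $i=1$. Next,

$$c(y_k^1)=\big(I-A(x_{k+1})A^-(y_k)\big)c(x_{k+1})+O(\|c(x_{k+1})\|^2)=O(\chi_k\|u_k\|^2).$$

Lemmas 3.5 and 3.9 give $V_{k+1}=o(\|u_k\|^2)=o(\|e_k^1\|^2)$. □

Thus $i_k=1$ for all large $k$, and only finitely many rejections are in $\mathcal K$. Under (b), there are only finitely many rejections altogether. In general, Lemmas 3.5, 3.6, and 3.9 show that

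$$\varepsilon_k\sim\|u_k\|\quad\text{and}\quad\chi_k\le C\varepsilon_k\le C\|e_k^1\|\qquad\text{at rejections.}\tag{3.4}$$

### 3.4 The q-superlinear convergence

We now turn to the iterations without update. Equip $\mathbb R^n$ with the inner product

$$\langle v,w\rangle=(Z_*v)^\top B_*(Z_*w)+(A_*v)^\top(A_*w)$$

and the associated norm $|\cdot|$. The operator

$$E_k=Z_*^-(I-B_k^{-1}B_*)Z_*$$

is self-adjoint, because $\langle E_kv,w\rangle=(Z_*v)^\top(B_*-B_*B_k^{-1}B_*)(Z_*w)$. The next lemma is the only place where (1.2) is used.

**Lemma 3.11.** *If $\beta\bar\omega>1$, there is $\kappa>0$ such that, at every large rejection $k$, the vector $w_+=y_{k+1}-x_*$ satisfies*

$$|w_+|\sim\varepsilon_k,\qquad A_*w_+=O(\varepsilon_k^2),\qquad|E_kw_+|\ge\kappa|w_+|.$$

**Proof.** Put $w=y_k-x_*$ and $t=Z_*^-u_k$. Then $|t|^2=u_k^\top B_*u_k\sim\varepsilon_k^2$, by (3.4). Lemma 3.6 gives $A_*w=O(\varepsilon_k^2)$, hence

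$$w=Z_*^-Z_*w+O(\varepsilon_k^2),\qquad -B_ku_k=g(y_k)=B_*Z_*w+O(\varepsilon_k^2).$$

From these relations, (2.2), and Lemma 3.6,

$$w_+=w+\alpha_kt+O(\varepsilon_k^2),\qquad E_kw=w+t+O(\varepsilon_k^2),\qquad\langle w,t\rangle=-q_k|t|^2+O(\varepsilon_k^3).$$

The first relation gives $A_*w_+=O(\varepsilon_k^2)$ and $|w_+|\le C\varepsilon_k$.

By Lemma 3.6, $\alpha_k-q_k\ge(\beta\bar\omega-1-o(1))q_k\ge C^{-1}$. The step therefore overshoots:

$$\langle w_+,t\rangle=(\alpha_k-q_k)|t|^2+O(\varepsilon_k^3)\ge C^{-1}\varepsilon_k^2.$$

In particular $|w_+|\ge C^{-1}\varepsilon_k$. Since $E_k$ is self-adjoint and $\alpha_k\le1$,

$$|E_kw_+|\,|w|\ge\langle w_+,E_kw\rangle=|w_+|^2+(1-\alpha_k)\langle w_+,t\rangle+O(\varepsilon_k^3)\ge C^{-1}\varepsilon_k^2.$$

As $|w|\sim|w_+|\sim\varepsilon_k$, the last claim follows. □

Define

$$v_k=\begin{cases}x_k-x_*&\text{if }\alpha_{k-1}=1,\\ y_k-x_*&\text{if }\alpha_{k-1}<1.\end{cases}$$

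**Lemma 3.12.** *Under (a) or (b), we have $0<\varepsilon_k\le C|v_k|$ and $|v_k|\le C\varepsilon_{k-1}$. Moreover*

$$x_{k+1}-x_*=E_kv_k+O(\varepsilon_{k-1}|v_k|),\tag{3.5}$$

$$E_kv_k=-Z_*^-B_*^{-1}(B_k-B_*)u_k+O(\varepsilon_{k-1}|v_k|),\tag{3.6}$$

$$\|c(y_k)\|+\|c(x_{k+1})\|=O(\varepsilon_{k-1}|v_k|).\tag{3.7}$$

**Proof.** We first show that $|v_k|\le C\varepsilon_{k-1}$ and

$$y_k-x_*=Z_*^-Z_*v_k+O(\varepsilon_{k-1}|v_k|).\tag{3.8}$$

If $\alpha_{k-1}=1$, the bound on $v_k$ comes from $u_{k-1}=O(\varepsilon_{k-1})$, and

$$y_k-x_*=v_k-A^-(y_{k-1})c(x_k)=v_k-A_*^-A_*v_k+O(\varepsilon_{k-1}|v_k|).$$

If $\alpha_{k-1}<1$ with $k$ large, we are in case (a). Lemma 3.11 then gives $|v_k|\sim\varepsilon_{k-1}$ and $A_*v_k=O(\varepsilon_{k-1}|v_k|)$. This proves (3.8) in both cases.

It follows that $\varepsilon_k\le C|v_k|$ and $\varepsilon_k^2=O(\varepsilon_{k-1}|v_k|)$. Both $c(y_k)$ and $c(x_{k+1})$ equal $A_*(y_k-x_*)+O(\varepsilon_k^2)$, which gives (3.7). By (2.1) and (3.8),

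$$-B_ku_k=B_*Z_*v_k+O(\varepsilon_{k-1}|v_k|).\tag{3.9}$$

Hence $E_kv_k$ and $x_{k+1}-x_*$ both equal $Z_*^-(Z_*v_k+u_k)+O(\varepsilon_{k-1}|v_k|)$. This is (3.5). Eliminating $Z_*v_k$ by (3.9) gives (3.6). □

The *defect* at iteration $k$ is $\rho_k=|E_kv_k|/|v_k|$.

**Lemma 3.13.** *Under (a) or (b), for large $k\notin\mathcal K$,*

$$\rho_{k+1}\ge\rho_k-C\varepsilon_{k-1}\quad\text{if }\alpha_k=1,\qquad\qquad\rho_{k+1}\ge\kappa\quad\text{if }\alpha_k<1.$$

**Proof.** We have $E_{k+1}=E_k$. The second claim is Lemma 3.11 under (a), and is void under (b). If $\alpha_k=1$, then (3.5) reads $v_{k+1}=E_kv_k+d$ with $|d|\le C\varepsilon_{k-1}|v_k|$. By self-adjointness,

$$\rho_{k+1}|v_{k+1}|\,|v_k|\ge\langle E_kv_{k+1},v_k\rangle=\langle v_{k+1},v_{k+1}-d\rangle\ge|v_{k+1}|\,\big(|E_kv_k|-2|d|\big).$$

Divide by $|v_{k+1}|\,|v_k|$. □

**Proof of Theorem 3.2.** Put $R_k=C\sum_{i\ge k-1}\varepsilon_i$, which is $O(\zeta^k)$ by Lemma 3.9. Let $k\le l$ be large indices such that $[k,l)$ contains no update. Apply Lemma 3.13 repeatedly, starting from the last rejection in $[k,l)$ if there is one. We obtain

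$$\rho_l\ge\begin{cases}\kappa-R_k&\text{if }[k,l)\text{ contains a rejection},\\ \rho_k-R_k&\text{otherwise}.\end{cases}\tag{3.10}$$

1) *Suppose that $\mathcal K$ is infinite.* Since $\|u_l\|\le C|v_l|$, estimate (3.6) gives $\rho_l\le C(\pi_l+\varepsilon_{l-1})$ for $l\in\mathcal K$. Hence $\sum_{l\in\mathcal K}\rho_l^2<\infty$.

Apply (3.10) with $l=l(k)$, the first element of $\mathcal K$ that is at least $k$. Because $\rho_{l(k)}\to0$, the first alternative is impossible for large $k$. With Lemma 3.10, this proves (ii). The second alternative and (3.5) give

$$\frac{|x_{k+1}-x_*|}{|x_k-x_*|}\le\rho_{l(k)}+C\zeta^k\to0,$$

which is (iv). Point (iii) follows from $\varepsilon_{k+2}\le C|v_{k+2}|=o(|v_{k+1}|)=o(\varepsilon_k)$.

If the gaps of $\mathcal K$ are bounded, each $l$ equals $l(k)$ for boundedly many $k$. The squares of the above ratios then have a finite sum $S$, from some index $k_0$ on. The arithmetic-geometric mean inequality gives $|v_{k_0+j}|\le(S/j)^{j/2}|v_{k_0}|$, and hence the stated rate.

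2) *Suppose that $\mathcal K$ is finite and $\liminf\rho_l=0$.* In (3.10), let $l\to\infty$ along a subsequence on which $\rho_l\to0$. We find that rejections cease and that $\rho_k\le R_k$. Points (ii)–(iv) follow as before.

3) *Suppose that $\mathcal K$ is finite and $\liminf\rho_l>0$.* Then (3.6) gives $|v_k|\le C\|u_k\|$. We also have $\varepsilon_k\le C|v_{k+1}|$, by (3.5) if $\alpha_k=1$ and by Lemma 3.11 otherwise. Therefore $\varepsilon_{k-1}\le C|v_k|\le C\|u_k\|$. By (3.7) and Lemma 3.9, $\chi_k\le C\|u_k\|\le C\|e_k^1\|$. This is the stated exception. □

**Proof of Corollary 3.3.** Both criteria are safe. Consider the second criterion, or the first one when $\mathcal K$ is finite. In the latter case the threshold is eventually constant, and it is positive because $e_l^1\ne0$ at a nonstationary $y_l$. In both cases, the test is eventually passed on any set where $\chi_k=O(\|e_k^1\|)$. By (3.4), condition (b) holds, and the exception in Theorem 3.2 cannot occur.

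It remains to check (b) for the first criterion when $\mathcal K$ is infinite. Let $k$ be a large rejection and $l=k\ominus N<k$. By (3.4) and Lemmas 3.5 and 3.10,

$$\chi_k^2\le CV_k\le CV_{l+1}=o(\|e_l^1\|^2).$$

Hence $k\in\mathcal K$. □

**Proof of Corollary 3.4.** Here $\chi_k=0$, and $y_{k+1}=x_{k+1}$ after a unit step. So we only have to prove that an infinite run converges. The bracket in (3.2) is bounded, because $\gamma_k$ is the product of an averaged Hessian with $\delta_k$. Since $\psi\ge0$, the numbers $\Phi_k$ are bounded on an infinite subset of $\mathcal K$, which is then regular.

On this subset, the inequality $f(y_k+\alpha u_k)\le f(y_k)-\alpha u_k^\top B_ku_k+C\alpha^2\|u_k\|^2$ gives $\alpha_k\ge C^{-1}$. Hence $f(y_k)-f(y_{k+1})\ge C^{-1}\|g(y_k)\|^2$ there, and $\liminf\|g(y_k)\|=0$. Strong convexity and the monotonicity of $f(y_k)$ imply convergence. □

## 4 Sharpness of the condition on the backtracking

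Take $f(y)=\frac12\|y\|^2$ on $\mathbb R^2$, without constraints, so that all updates are safe. For a constrained version, add a third variable, constrain it to vanish, and start from a feasible point.

**Theorem 4.1.** *Let $\omega_1\in(0,1/2)$ and $\omega_2,\beta\in(0,1)$.*

(i) *If $2\beta(1-\omega_1)\le1$, there is a run satisfying Assumptions 3.1, with $\mathcal K$ infinite, in which neither $\{x_k\}$ nor $\{y_k\}$ converges r-superlinearly.*

(ii) *If $2\beta(1-\omega_1)<1$, use Armijo's rule and $\mathcal K=\{4,8,12,\dots\}$. For some $(y_1,B_1)$, the run satisfies Assumptions 3.1 and neither $\{x_k\}$ nor $\{y_k\}$ converges q-superlinearly.*

*Both runs have infinitely many rejections.*

Part (ii) applies to $\beta=1/2$ for every $\omega_1$. The initial data are specially constructed, and we make no claim about typical runs.

### 4.1 The iteration in two variables

We say that the algorithm is in the *state* $(h,\phi)$, with $h>1$ and $\phi>0$, if in some orthonormal basis

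$$B^{-1}=\operatorname{diag}(1,h),\qquad y=(a,b)\ne0,\qquad|a|=\phi|b|.$$

Then $u=-(a,hb)$, and a trial $\alpha$ succeeds if and only if $\alpha\le\bar\omega q$, where

$$q=\frac{h+\phi^2}{h^2+\phi^2}<1.\tag{4.1}$$

**Lemma 4.2.** *A step of size $\alpha\in(1/h,1)$ without update keeps $h$ and replaces $\phi$ by*

$$\phi\,\frac{1-\alpha}{\alpha h-1}.\tag{4.2}$$

*A unit step satisfies (2.6) and multiplies $\|y\|$ by $(h-1)/\sqrt{1+\phi^2}$. If it is followed by an update, the new state is*

$$\phi_+=\frac h\phi,\qquad h_+=1+\frac{h-1}{1+\phi_+^2}.\tag{4.3}$$

**Proof.** The new point is $((1-\alpha)a,(1-\alpha h)b)$. This gives (4.2) and the factor for $\alpha=1$. Also $g(y+u)^\top u=(1-q)\|u\|^2>0$, which implies (2.6).

At an update, $\gamma=\delta=u$. With $d=u/\|u\|$, the inverse BFGS formula reads

$$B_+^{-1}=(I-dd^\top)B^{-1}(I-dd^\top)+dd^\top.$$

The line spanned by $d$ makes with the first axis an angle $\vartheta$ such that $\tan\vartheta=h/\phi$. In the basis $(d,d^\perp)$ we thus have $B_+^{-1}=\operatorname{diag}(1,\sin^2\vartheta+h\cos^2\vartheta)$. The new point lies on the old second axis, so the absolute values of its new coordinates are in the ratio $\tan\vartheta$. □

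In particular, if $\phi_+$ is small, then $q$ is close to $1$, the unit step-size succeeds, and it multiplies $\|y\|$ by at most $\phi_+$. Since $\|y_k\|$ decreases at every iteration, both runs below converge to zero.

### 4.2 A linearly convergent run

**Proof of Theorem 4.1 (i).** When $\bar\omega q<1$, every $\alpha\in(q,\bar\omega q]$ is a possible outcome of the backtracking. Indeed, $\alpha'=\min(1,\alpha/\beta)$ exceeds $\bar\omega q$, because $\beta\bar\omega\le1$. We may descend from $1$ to $\alpha'$ through failed trials and then try $\alpha$.

Taking $\bar h$ slightly larger than $\bar\omega$, we can choose $\hat\alpha$ and then $r$ such that

$$\frac1{\bar h}<\frac2{1+\bar h}<\hat\alpha<\frac{\bar\omega}{\bar h}<1,\qquad\frac{1-\hat\alpha}{\hat\alpha\bar h-1}<r<1.$$

For states near $(\bar h,0)$, we have $q<\hat\alpha<\bar\omega q\le1-c_0$ with a fixed $c_0>0$. By (4.2), a step of size $\hat\alpha$ then multiplies $\phi$ by less than $r$.

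Put $\phi_j=\bar\phi\,r^j$, with $\bar\phi>0$ small, and start in the state $(\bar h,\phi_1)$. Cycle $j$ starts in a state $(h,\phi_j)$ and consists of the following $j+2$ iterations.

1. Take $j$ steps of size $\hat\alpha$ without update. They lead to a state $(h,\phi)$ with $\phi<\phi_{j+1}$.
2. Without update, take one step of size
$$\alpha=\frac{h+\phi\phi_{j+1}}{h^2+\phi\phi_{j+1}}.$$
By (4.1), this $\alpha$ is larger than $q$ and close to it, so it is a possible outcome. By (4.2), the new state is $(h,h/\phi_{j+1})$.
3. Take a unit step and update. By (4.3), the new state is $(h_+,\phi_{j+1})$.

Throughout the run,

$$(\bar h-1)\exp\Big(-\sum_j\phi_j^2\Big)\le h-1\le\bar h-1.$$

For small $\bar\phi$, the construction can therefore be continued indefinitely.

At the start of cycle $j$, we have $|a|\ge\phi_j\|y\|/2$. Each of the first $j+1$ steps multiplies $|a|$ by at least $c_0$. The last step leads to a point of norm $(h-1)\phi_{j+1}|a|/h$. The cycle thus multiplies $\|y\|$ by at least

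$$C^{-1}c_0^{\,j+1}\phi_j\phi_{j+1}\ge c_1^{\,j+2},$$

with $c_1>0$ independent of $j$. Whenever $k>1$ starts a cycle, we get $\|x_k\|=\|y_k\|\ge c_1^{k-1}\|y_1\|$. This excludes r-superlinear convergence. □

### 4.3 A run with Armijo's rule

**Proof of Theorem 4.1 (ii).** Armijo's rule returns a given $\alpha=\beta^i<1$ if and only if

$$\beta\bar\omega<\alpha/q\le\bar\omega.\tag{4.4}$$

Since $\beta\bar\omega<1$, we can choose $\bar h=\beta^{-J}$, with an integer $J\ge2$ so large that

$$\beta\bar\omega<\frac{\bar h+1-1/\beta}{\bar h}<1.$$

We look for a run with the periodic step-sizes $\beta^J,\beta,\beta^J,1$.

1) *One cycle.* For $h=\bar h+\xi$ with $\xi>0$, put

$$s(h)=\Big(\frac{\beta h-1}{1-\beta}\Big)^{1/2},\qquad F(h)=\frac{\sqrt h\,s(h)}{\bar h-1}\,\xi .$$

Write the state at the start of a cycle as $(h,e^wF(h))$. With the intended step-sizes, (4.2) shows that the values of $\phi$ before the four steps are

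$$e^wF(h),\qquad e^w\sqrt h\,s(h),\qquad e^w\sqrt h/s(h),\qquad e^wh/F(h).$$

As $(\xi,w)\to0$, the corresponding values of $q$ tend to

$$1/\bar h,\qquad\beta,\qquad1/(\bar h+1-1/\beta),\qquad1.$$

By (4.4), Armijo's rule does produce the intended step-sizes when $(\xi,w)$ is small.

By (4.3), the coordinates $(\xi_+,w_+)$ of the next cycle, with $h_+=\bar h+\xi_+$, are characterized by

$$\xi=\xi_++(h_+-1)e^{2w_+}F(h_+)^2,\qquad w=-w_++\ln\frac{F(h)}{F(h_+)}.\tag{4.5}$$

We need an infinite sequence of small pairs, with $\xi>0$, in which consecutive pairs satisfy (4.5).

2) *Existence of the sequence.* Equations (4.5) give each pair as a continuous function of its successor. Let $\nu=\bar h\,s(\bar h)^2/(\bar h-1)$. For bounded $w_+$ and small $\xi_+$, they read

$$\xi=\xi_++\nu e^{2w_+}\xi_+^2+O(\xi_+^3),\qquad w=-w_++\nu e^{2w_+}\xi_++O(\xi_+^2).$$

In the variable $z=w-\nu\xi/2$, the second relation becomes

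$$z=-z_++\nu\xi_+(e^{2z_+}-1)+O(\xi_+^2).$$

For $|z_+|\le1$ and small $\xi_+$, the middle term has the sign of $z_+$ and modulus at most $|z_+|$. Hence there is a constant $K$ such that

$$|z|\le|z_+|+K(\xi-\xi_+),\qquad\xi_++K^{-1}\xi_+^2\le\xi\le2\xi_+.\tag{4.6}$$

Fix a small $\bar\xi\le1/K$, and let $\mathcal R=\{(\xi,z):0<\xi\le\bar\xi,\ |z|\le K\xi\}$. By (4.6), a point of $\mathcal R$ whose first coordinate is at most $\bar\xi/2$ has its predecessor in $\mathcal R$.

Start from $(2^{-N}\bar\xi,0)$ and take predecessors until $\xi>\bar\xi/2$. By (4.6), this takes finitely many steps, and at least $N$. Read forwards, the resulting chain lies in $\mathcal R$, and its $j$th point has $\xi\ge2^{-j}\bar\xi$. For each $j$, these points range in a compact subset of $\mathcal R$. Letting $N\to\infty$ and extracting diagonally, we obtain an infinite chain in $\mathcal R$ that satisfies (4.5). Its first point defines $(y_1,B_1)$.

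3) *Conclusion.* Before the second step of each cycle, $\phi$ is bounded away from zero. That step multiplies $\|y\|$ by at least $(1-\beta)\phi/\sqrt{1+\phi^2}$, so $\{y_k\}$ does not converge q-superlinearly.

If $k>1$ starts a cycle, then $x_k=y_k$ and $\phi$ is small. The ratio $\|x_{k+1}\|/\|x_k\|=(h-1)/\sqrt{1+\phi^2}$ is then close to $\bar h-1$, so $\{x_k\}$ does not converge q-superlinearly either. □
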